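\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\rlmi}{\rho_{\mathrm{LMI}}}

\begin{document}

\title{A Fourth-Root Computability Threshold for the Worst-Case Decay Rate of Periodic Markov Jump Systems under Mode-Dependent Linear Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the best worst-case decay rate of a periodic Markov jump linear system under time-varying, mode-dependent linear state feedback. When all transition probabilities are positive, this rate governs whether state and control bounds can be met with probability one. We first show that the LMI underlying the synthesis method of Shrivastava and Oguri approximates the rate within a factor $n^{1/4}$ in state dimension $n$. We then prove that no algorithm, whatever its running time, achieves the factor $\frac12(n-d)^{1/4}$ on all rational plants. Here $d$ is an absolute constant, $n>d+16$ is any fixed dimension, and the period and number of modes depend only on $n$. The guarantee of the LMI is therefore optimal among all algorithms, up to a factor tending to two. Moreover, the gain period needed to beat this barrier has no computable bound. A smaller fixed gap remains undecidable for two modes and one actuator that fails in the second mode.
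\end{abstract}

\section{Introduction}

Markov jump linear systems (MJLS) model plants whose dynamics change at random, for instance when an actuator fails \cite{costa}. For periodically time-varying MJLS, Shrivastava and Oguri \cite{so} design feedback laws $u_k=K_k(i)x_k$, with $i$ the current mode, that give mean square stability and respect state and control constraints with probability one. Their semidefinite programs (SDPs) use quadratic Lyapunov functions and gains with the period of the plant. One may hope to do much better with richer Lyapunov functions, longer gain periods or global optimization.

For stability analysis, this hope is justified. A common quadratic function approximates the joint spectral radius within $\sqrt n$ \cite{ando}. Mode-dependent quadratics achieve $n^{1/4}$, and larger linear matrix inequalities (LMIs) reach any accuracy \cite{ajpr}. The undecidability theorem of \cite{bt} concerns only the exact threshold.

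For synthesis, the answer depends on the controller class. Asymptotically exact LMI hierarchies exist for controllers that remember past modes \cite{lee} or are nonlinear in the state \cite{lima}. Linear feedback can be strictly weaker than nonlinear feedback \cite{blanchini}. If the controller instead chooses from a finite set of matrices, stabilizability is undecidable and the best rate can be inapproximable \cite{tb,jm}. The closest analogue of our rate is the upper minimax joint spectral radius of \cite{kozyakin}, which also belongs to this finite setting. These negative results do not cover \cite{so}, where the full state is measured and the gains are arbitrary real matrices.

We show that the controller class of \cite{so} has a finite threshold between computable and uncomputable approximation. To our knowledge, no inapproximability result without a bound on running time was known for this class. There are three contributions. First, Theorem~\ref{upper} shows that the LMI of \cite{so} is within $n^{1/4}$ of the best worst-case rate over all gain sequences. Second, our main result, Theorem~\ref{main} with Corollary~\ref{barrier}, shows that no algorithm achieves $\frac12(n-d)^{1/4}$ in any fixed dimension $n>d+16$, for an absolute constant $d$. Third, Corollary~\ref{special} gives smaller undecidable gaps for two-mode plants and for time-invariant plants.

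The upper bound adapts an argument of \cite{ajpr} and averages over time shifts, as in \cite{shamma}. The lower bound borrows the Hadamard projections of Sobczyk \cite{sobczyk}, subspace steering from geometric control \cite{wonham}, and linear equality guards from program analysis \cite{mos}. The new step is a simulation of a counter machine that no choice of real gains can shortcut.

\subsection{Notation}
$\|\cdot\|$ is the Euclidean norm or its induced matrix norm. The symbols $\operatorname{conv}$, $\operatorname{Im}$ and $\perp$ denote convex hull, range and orthogonal complement. We write $e_j$ for the unit vector of coordinate $j$, and $\ast$ for a block determined by symmetry.

\section{Background}

\subsection{Periodic MJLS and Their Decay Rates}
A \emph{plant} is a system
\begin{equation}
x_{k+1}=A_k(\omega_k)x_k+B_k(\omega_k)u_k,\qquad x_k\in\mathbb R^n,
\end{equation}
with $T$-periodic matrices and a Markov chain $\omega_k$ on $\Omega=\{1,\dots,N\}$. We assume throughout that all initial and transition probabilities are positive. A \emph{gain sequence} $K$ defines $u_k=K_k(\omega_k)x_k$. Put $\phi_k(i)=A_k(i)+B_k(i)K_k(i)$ and $\Phi(k,l)=\phi_{k-1}(\omega_{k-1})\cdots\phi_l(\omega_l)$. The constraints are
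\begin{equation}\label{con}
x_k^\top W_k(\omega_k)x_k\le1,\qquad \|u_k\|\le\bar u(\omega_k)\qquad\text{w.p. }1,
\end{equation}
with $T$-periodic $W_k(i)\succ0$ and $\bar u(i)>0$.

\begin{definition}
The worst-case rate of $K$ is
\[
\rho(K)=\limsup_{k\to\infty}\max_\omega\|\Phi(k,0)\|^{1/k}.
\]
Its infimum over all gain sequences is $\rho_\star$. Its infimum over $rT$-periodic gain sequences is $\rho_r$.
\end{definition}

Multiplying all plant matrices by $c>0$ multiplies these rates by $c$. The next lemma relates them to \eqref{con}.

\begin{lemma}\label{basic}
We have $\rho_\star=\inf_r\rho_r$. If $\rho_\star<1$, some periodic gain gives mean square stability and satisfies \eqref{con} for all $x_0$ near the origin. If $\rho(K)>1$, the initial states from which $K$ satisfies \eqref{con} lie in a proper subspace.
\end{lemma}
\begin{proof}
If $\rho(K)<\gamma$, then $\max_\omega\|\Phi(rT,0)\|<\gamma^{rT}$ for all large $r$. Repeating the first $rT$ gains gives $\|\Phi(k,l)\|\le C\gamma^{k-l}$ for all $k\ge l$ and all $\omega$. This proves the first two claims. Every finite mode history has positive probability. So if the initial states satisfying \eqref{con} span $\mathbb R^n$, then $\Phi(k,0)$ is uniformly bounded and $\rho(K)\le1$.
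\end{proof}

\subsection{The Synthesis LMI}
Let $\rlmi$ be the infimum of those $\gamma>0$ for which $T$-periodic matrices $S_k(i)\succ0$ and $Y_k(i)$ satisfy
\begin{equation}\label{lmi}
\begin{bmatrix}\gamma^2S_k(i)&\ast\\ A_k(i)S_k(i)+B_k(i)Y_k(i)&S_{k+1}(j)\end{bmatrix}\succeq0
\end{equation}
for all $k,i,j$. With $P=S^{-1}$ and $K=YS^{-1}$, this is equivalent to
\begin{equation}\label{lyap}
\phi_k(i)^\top P_{k+1}(j)\phi_k(i)\preceq\gamma^2P_k(i).
\end{equation}
Both SDPs of \cite[Theorems 6 and 7]{so} contain \eqref{lmi} with $\gamma=1$. Conversely, a solution with $\gamma<1$ gives a positive definite feasible point of the second SDP, with its decay parameters set to $\nu_k=\gamma^2$. Indeed, averaging \eqref{lyap} over $j$ gives its mean square condition, and scaling down $(S,Y)$ meets its state and control bounds.

\subsection{Ellipsoids and Counter Machines}
\begin{theorem}[John \cite{john}]\label{john}
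For every norm $|\cdot|$ on $\mathbb R^n$ there is $J\succ0$ with $x^\top Jx\le|x|^2\le n\,x^\top Jx$ for all $x$.
\end{theorem}

A \emph{counter machine} has a finite set $Q$ of instructions, a label $\mathrm{halt}\notin Q$, and nonnegative integer counters $\tau_1,\dots,\tau_b$. A \emph{move} $q$ adds $\Delta_j(q)\in\{-1,0,1\}$ to each $\tau_j$ and passes to a label $q'$. A \emph{test} $q$ of counter $j$ passes to $q'$ if $\tau_j=0$ and to $q''$ otherwise, and has $\Delta(q)=0$. Programs never decrement a zero counter. A run starts at $q_0\in Q$, and its input is the list of initial counter values. Its \emph{halting time} $h\le\infty$ is the number of instructions executed.

\begin{theorem}[Minsky \cite{minsky}]\label{minsky}
There is a fixed counter machine for which no algorithm decides, given the input, whether $h<\infty$.
\end{theorem}

\section{Approximation Guarantee for the LMI}

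\begin{theorem}\label{upper}
Every plant satisfies $\rho_\star\le\rho_1\le\rlmi\le n^{1/4}\rho_\star$.
\end{theorem}
\begin{proof}
The first inequality holds by definition, and the second follows from \eqref{lyap}. For the third, let $\gamma>\rho_\star$ and $\mu=n^{1/4}\gamma$. The proof of Lemma~\ref{basic} gives an $rT$-periodic gain, with $r$ even, for which
\[
|x|_k=\sup_{l\ge k,\ \omega}\gamma^{k-l}\|\Phi(l,k)x\|
\]
is finite. These norms are $rT$-periodic and satisfy $|\phi_k(i)x|_{k+1}\le\gamma|x|_k$. Choose $rT$-periodic matrices $J_k$ for them by Theorem~\ref{john}. Then every product $\Psi=\phi_{k+1}(j)\phi_k(i)$ obeys
\begin{equation}\label{two}
\Psi^\top J_{k+2}\Psi\preceq\mu^4J_k.
\end{equation}
For $\varepsilon>0$ define
\[
P_k(i)=\begin{cases}J_k,&k\text{ even},\\ \mu^{-2}\phi_k(i)^\top J_{k+1}\phi_k(i)+\varepsilon I,&k\text{ odd}.\end{cases}
\]
For odd $k$, \eqref{lyap} holds at rate $\mu$. For even $k$, its left side is at most $\mu^2J_k+\varepsilon\phi_k(i)^\top\phi_k(i)$, by \eqref{two}. Taking $\varepsilon$ small, we obtain an $rT$-periodic solution of \eqref{lmi} at any rate above $\mu$.

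Finally, \eqref{lmi} is linear in $(S,Y)$ and has $T$-periodic coefficients. Hence $\sum_{t=0}^{r-1}(S_{k+tT}(i),Y_{k+tT}(i))$ is a $T$-periodic solution at the same rate.
\end{proof}

\begin{remark}
For rational data, whether $\rlmi\le n^{1/4}$ is a first-order statement over the reals, and so is decidable \cite{tarski}. Thus an algorithm separates plants with $\rho_\star\le1$ from plants with $\rho_\star>n^{1/4}$.
\end{remark}

\section{Lower Bound for Controller Design}

Fix a counter machine and put $d=|Q|+2b+2$. We build a plant whose state at the start of each period is $(c_0,c_1,\xi)\in\mathbb R^{2+d}$. A period consists of one \emph{logic step} followed by an \emph{amplifier}. The amplifier expands $c_1$ unless $(c_0,c_1)$ lies on a line known in advance. The logic step lets the controller steer all states onto such a line when the machine halts.

The state dimension and the list of modes will vary within the period. To obtain a plant, we pad all matrices with zeros, repeat modes to reach a common number $N$, and draw modes independently and uniformly. In lower bounds we use one fixed index for each repeated mode.

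\subsection{The Amplifier}
Let $D\ge8$ be a power of two, and let $\lambda\in(1,\sqrt D/2)$ be rational. The matrix $H_0=\begin{bsmallmatrix}1&1\\1&-1\end{bsmallmatrix}^{\otimes\log_2D}$ is symmetric, has trace zero and satisfies $H_0^2=DI$. So $(I+H_0/\sqrt D)/2$ is an orthogonal projector of rank $D/2$. Approximate a basis of its range by rational vectors. This gives a rational orthogonal projector $\Pi$ of rank $D/2$ such that
\[
H=2\lambda(2\Pi-I)
\]
has entries in $[-1,1]$. Note that
\begin{equation}\label{trace}
\operatorname{tr}H=0,\quad\operatorname{tr}(H\Pi)=\lambda D,\quad\Pi H(I-\Pi)=0.
\end{equation}
Since $\Pi=I/2+H/(4\lambda)$, we have $\Pi_{11}\ge1/4\ge|\Pi_{j1}|$ for $j\ne1$. Put $w_0=\Pi e_1/\Pi_{11}$ and
\[
\mathcal S=\{\pm e_j\}_{j=1}^D,\qquad\mathcal W=\{w_0\}\cup\{\pm He_j\}_{j=1}^D.
\]
Then $|w^\top s|\le1$ for all $w\in\mathcal W$ and $s\in\mathcal S$.

A \emph{round} consists of three operations:
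\begin{align*}
\text{write }s:&\ \ (c_0,c_1,\xi)\mapsto(c_0s,\ c_1\Pi s,\ \xi),\\
\text{actuate}:&\ \ (z_0,z_1,\xi)\mapsto(z_0,\ z_1+(I-\Pi)u,\ \xi),\\
\text{read }w:&\ \ (z_0,z_1,\xi)\mapsto(w^\top z_0,\ w^\top z_1,\ \xi).
\end{align*}
The modes select $s\in\mathcal S$ and $w\in\mathcal W$. Actuation has a single mode and is the only operation with an input.

The amplifier performs $m$ rounds, where $\Lambda:=\lambda^m\ge2$. Each read is merged with the following write into one time step, with mode $(w,s)$. The amplifier therefore takes $2m+1$ steps and uses $2D+d$ state coordinates. For given gains, let $\mathcal V$ be the set of its closed-loop maps on $\mathbb R^{2+d}$.

\begin{lemma}\label{amp}
(i) For any gains, $\operatorname{conv}\mathcal V$ contains the identity and a map
\[
V_a:(c_0,c_1,\xi)\mapsto(0,\ \Lambda(c_1+ac_0),\ \xi),
\]
where $a\in\mathbb R$ is determined by the gains.

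(ii) For every $a\in\mathbb R$ there are gains under which each $V\in\mathcal V$ sends states with $c_1+ac_0=0$ to $(\kappa c_0,\kappa c_1,\xi)$, with $|\kappa|\le1$. No intermediate state has larger norm than the initial one.
\end{lemma}
\begin{proof}
Consider one round with $u=K^0z_0+K^1z_1+K^2\xi$. It preserves $\xi$ and produces $c_0^+=w^\top s\,c_0$ and
\begin{align*}
c_1^+={}&w^\top\Pi s\,c_1\\
&+w^\top(I-\Pi)(K^0s\,c_0+K^1\Pi s\,c_1+K^2\xi).
\end{align*}
The pair $(w,s)=(w_0,e_1)$ gives the identity, because $w_0^\top\Pi=w_0^\top$ and $w_0^\top e_1=1$.

Now average over the $2D$ pairs $\pm(He_j,e_j)$. The term in $\xi$ cancels, and each $w^\top Xs$ becomes $\operatorname{tr}(HX)/D$. By \eqref{trace}, the term in $K^1$ vanishes. The average map is thus $(0,\lambda(c_1+ac_0),\xi)$ for some $a$. The pairs in different rounds can be chosen separately, so the composition of the $m$ averages lies in $\operatorname{conv}\mathcal V$. This proves (i), with the value of $a$ from the first round.

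For (ii), use $u=-az_0$. If $c_1=-ac_0$, the state after actuation is $(c_0s,c_1s,\xi)$. The round then multiplies $(c_0,c_1)$ by $w^\top s$.
\end{proof}

\subsection{The Logic Step}
The machine runs backward in time, on vectors dual to the state. Name their coordinates
\[
y=\big(\alpha,\beta,\ \pi,\sigma,(y_q)_{q\in Q},(v_j,\bar v_j)_{j=1}^b\big),
\]
where $(\alpha,\beta)$ is dual to $(c_0,c_1)$. Call $e_\pi$, $e_\sigma$ and the vectors $e_q$, $q\in Q$, \emph{flags}, and set $e_{\mathrm{halt}}=0$. Define
\[
\chi(a)=ae_\alpha+e_\beta,\qquad g_j(\tau)=e_{v_j}+2^{-\tau}e_{\bar v_j}.
\]
The map $V_a$ of Lemma~\ref{amp} satisfies
\begin{equation}\label{dual}
V_a^\top\chi(a')=\Lambda\chi(a)\qquad\text{for every }a'.
\end{equation}
If the machine is at label $q_t$ with counters $\tau_j(t)$ after $t$ instructions, put
\[
\Gamma_t=\{e_{q_t},g_1(\tau_1(t)),\dots,g_b(\tau_b(t))\}.
\]
Also put $\Gamma_{-2}=\{e_\pi\}$ and $\Gamma_{-1}=\{e_\sigma\}$.

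A \emph{rule} is a subspace $G$, called its guard, together with a linear map $F$. It defines a mode with $A=F^\top$ and $\operatorname{Im}B=G^\perp$. For every gain $K$,
\begin{equation}\label{guard}
(A+BK)^\top y=Fy\qquad\text{for all }y\in G.
\end{equation}
With $M=2\Lambda^2$, the logic step has the following rules.

\begin{center}\small
\begin{tabular}{lll}
\hline
Rule&Guard&Output $Fy$\\
\hline
clock&$\beta=\pi+\sigma+\sum_qy_q$&$(\alpha+\beta)e_\alpha+\beta e_\beta$\\
alarm&$\beta=0$&$M\alpha e_\pi$\\
idle&$\pi=\alpha$&$M\pi e_\pi$\\
start&none&$M\pi e_\sigma$\\
load&$\sigma=\alpha$&$M\sigma g$\\
move&$y_q=\alpha$&$My_qe_{q'}$\\
zero&$y_q=\alpha=v_j=\bar v_j$&$My_qe_{q'}$\\
nonzero&$y_q=\alpha=v_j-\bar v_j$&$My_qe_{q''}$\\
copy&$v_j=y_q,\ \bar v_j=\alpha$&$M(v_je_{v_j}+2^{-\Delta_j(q)}\bar v_je_{\bar v_j})$\\
\hline
\end{tabular}
\end{center}

There is one load rule for each $g\in\Gamma_0$ and one move rule for each move $q$. Each test $q$ of a counter $j$ has a zero rule and a nonzero rule. There is one copy rule for every pair $(q,j)$.

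The resulting plant is rational and has period $T=2m+2$. Only the load rules depend on the input of the machine.

\subsection{Gains from a Halting Run}
\begin{lemma}\label{yes}
If $h<\infty$, then $\rho_\star\le1$.
\end{lemma}
\begin{proof}
Define subspaces
\begin{align*}
\mathcal U_t&=\mathbb R\chi(t)\oplus\mathbb R^d&&(t\le0),\\
\mathcal U_1&=\operatorname{span}\{\chi(1),e_\sigma,e_{v_1},\dots,e_{v_b}\},\\
\mathcal U_t&=\operatorname{span}(\{\chi(t)\}\cup\Gamma_{t-2})&&(2\le t\le h+2),
\end{align*}
and $\mathcal U_{h+3}=\{0\}$. We claim that every rule satisfies
\begin{equation}\label{incl}
F(\mathcal U_t\cap G)\subseteq\mathcal U_{t+1}\qquad(t\le h+2).
\end{equation}
On $\mathcal U_t$ we have $\alpha=t\beta$. So the clock outputs $\beta\chi(t+1)$ and the alarm outputs zero. This settles $t<0$, and we check the remaining cases in turn.

\emph{Case $t=0$.} Here $\alpha=0$. The idle, load, move, zero and nonzero rules output zero. The start rule outputs a multiple of $e_\sigma$, and each copy rule outputs a multiple of $e_{v_j}$.

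\emph{Case $t=1$.} Here $\pi$, all $y_q$ and all $\bar v_j$ vanish. The copy guards force $v_j=0$. Apart from the clock, only the load rules contribute, and their outputs lie in $\operatorname{span}\Gamma_0$.

\emph{Case $2\le t\le h+1$.} Here $\pi=\sigma=0$ and $\bar v_j=2^{-\tau_j}v_j$, where $\tau_j=\tau_j(t-2)$. For $q\ne q_{t-2}$ we have $y_q=0$, so all rules of $q$ output zero. For $q=q_{t-2}$, the copy rules output multiples of $g_j(\tau_j+\Delta_j(q))$. If $q$ is a test, the guard of the incorrect branch forces $y_q=0$. The correct branch, or the move rule, outputs a multiple of $e_{q_{t-1}}$.

\emph{Case $t=h+2$.} All flag coordinates vanish, so the clock guard forces $\beta=0$. The other rules output zero as in the previous case. This proves \eqref{incl}.

If $x\in\mathcal U_{t+1}^\perp$, then \eqref{incl} gives
\[
Ax\in(\mathcal U_t\cap G)^\perp=\mathcal U_t^\perp+\operatorname{Im}B.
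\]
Choosing inputs on a basis, we obtain for each logic mode a gain that maps $\mathcal U_{t+1}^\perp$ into $\mathcal U_t^\perp$. The space $\mathcal U_t^\perp$ is the product of the line $c_1+tc_0=0$ with a subspace of $\mathbb R^d$. The amplifier therefore preserves it under the gains of Lemma~\ref{amp}(ii) with $a=t$.

Use these gains with $t=h+2,h+1,\dots,0$ in successive periods. They send every initial state into $\mathcal U_0^\perp$. For $t\le0$, the space $\mathcal U_t^\perp$ is spanned by $\psi_t=(1,-t,0)$. With zero input, the clock mode sends $\psi_t$ to $\psi_{t-1}$, and every other logic mode sends it to zero. So continue with zero logic gains and with $a=-1,-2,\dots$ in the amplifier. By Lemma~\ref{amp}(ii), $\max_\omega\|\Phi(k,0)\|=O(k)$.
\end{proof}

\subsection{Growth under Gains of Short Period}
The next lemma allows arbitrary real gains. Its proof advances the machine while the values of $a$ keep increasing. When they fail to increase, the alarm restarts the machine at no loss of growth.

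\begin{lemma}\label{no}
For every positive integer $r\le h$, we have $\rho_r\ge(\Lambda/2)^{1/T}$.
\end{lemma}
\begin{proof}
Fix an $rT$-periodic gain and a horizon of $L$ periods. Number these periods backward by $l=1,\dots,L$, and let $a_l$ be the value that Lemma~\ref{amp}(i) assigns to period $l$. By periodicity, $a_1,\dots,a_L$ take at most $r$ distinct values.

Put $a_0=-1$ and $t_0=-2$. Set $t_{l+1}=t_l+1$ if either
\begin{itemize}
\item $t_l=-2$ and $|a_{l+1}|<1/4$, or
\item $t_l\ge-1$ and $a_{l+1}>a_l+1/2$.
\end{itemize}
Otherwise set $t_{l+1}=-2$. If $t_l\ge0$, then $a_l>1/4$ and $a_{l-t_l-1}<\dots<a_l$. These are $t_l+2$ distinct values, so $t_l\le r-2<h$. Hence $\Gamma_{t_l}$ is always defined and contains a flag.

Let $\mu_l=(\Lambda/2)^l$, and consider the symmetric convex sets
\[
\mathcal C_l=\operatorname{conv}\{\Phi(LT,(L-l)T)^\top y:\ \|y\|\le\Lambda,\ \text{all }\omega\}
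\]
in $\mathbb R^{2+d}$. We prove by induction that
\begin{equation}\label{inv}
\mu_l\,\chi(a_l+1)\in\mathcal C_l,\qquad\Lambda\mu_l\,\Gamma_{t_l}\subseteq\mathcal C_l.
\end{equation}
This holds for $l=0$. Assume it for some $l<L$, and write $a=a_{l+1}$ and $\mu=\mu_l$. Let $\mathcal D$ be the convex hull of the sets $V^\top\mathcal C_l$, where $V$ ranges over the amplifier maps of period $l+1$. By Lemma~\ref{amp}(i) and \eqref{dual}, the symmetric convex set $\mathcal D$ contains
\begin{equation}\label{have}
\mu\chi(a_l+1),\qquad\Lambda\mu\,\chi(a),\qquad\Lambda\mu\,\Gamma_{t_l}.
\end{equation}
By \eqref{guard}, $F(\mathcal D\cap G)\subseteq\mathcal C_{l+1}$ for every rule.

Let $e$ be the flag in $\Gamma_{t_l}$. The vector $\frac12\Lambda\mu(\chi(a)+e)$ lies in $\mathcal D$ and satisfies the clock guard. Its output is $\mu_{l+1}\chi(a+1)$, which gives the first part of \eqref{inv}.

For the second part, note that $M\mu/4=\Lambda\mu_{l+1}$. It suffices to find, for each $g\in\Gamma_{t_{l+1}}$, a rule and a vector $y$ with
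\begin{equation}\label{want}
y\in G,\qquad Fy=Mg,\qquad\tfrac14\mu y\in\mathcal D.
\end{equation}

Suppose first that $t_l\ge-1$ and $t_{l+1}=-2$. Then $a_l+1-a\ge1/2$, and $\mathcal D$ contains
\[
\tfrac12\mu\big(\chi(a_l+1)-\chi(a)\big)=\tfrac12\mu(a_l+1-a)e_\alpha.
\]
So the alarm rule with $y=e_\alpha$ satisfies \eqref{want}.

In all other cases, use the vectors below. Here $q$ and $\tau_j$ describe the machine after $t_l$ instructions.
\begin{center}\small
\begin{tabular}{lll}
\hline
$t_l\to t_{l+1}$&Rule&$y$\\
\hline
$-2\to-2$&idle&$e_\pi+\chi(a)/a$\\
$-2\to-1$&start&$e_\pi$\\
$-1\to0$&load&$e_\sigma+\chi(a)/a$\\
$t\to t+1$&move&$e_q+\chi(a)/a$\\
$(t\ge0)$&zero&$e_q+\chi(a)/a+g_j(0)$\\
&nonzero&$e_q+\chi(a)/a+g_j(\tau_j)/(1-2^{-\tau_j})$\\
&copy&$e_q+2^{-\tau_j}\chi(a)/a+g_j(\tau_j)$\\
\hline
\end{tabular}
\end{center}
For $t\ge0$ we use the copy rule of every counter, together with the move or test branch that the machine executes. Substitution shows that each $y$ satisfies its guard and has the required output.

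Wherever we divide by $a$, we have $|a|\ge1/4$. Thus $y$ is a combination of $\chi(a)$ and elements of $\Gamma_{t_l}$ whose coefficients have absolute sum at most $7$. By \eqref{have}, $\Lambda\mu y/7\in\mathcal D$. Since $\Lambda\ge2$, this gives \eqref{want} and completes the induction.

Finally, $\|\chi(a)\|\ge1$ for every $a$. So \eqref{inv} at $l=L$ yields $\Lambda\max_\omega\|\Phi(LT,0)\|\ge(\Lambda/2)^L$. Let $L\to\infty$.
\end{proof}

\subsection{The Computability Threshold}
\begin{theorem}\label{main}
Fix a counter machine, let $d=|Q|+2b+2$, and let $n>d+16$. Put
\[
\theta_n=\tfrac12(n-d)^{1/4}.
\]
There are $N$, $T$ and $\bar\theta>\theta_n$ with the following property. From any input of the machine, with halting time $h$, one can compute a rational plant with dimension $n$, period $T$ and $N$ modes such that:
\begin{enumerate}
\item[(a)] $\rho_\star\le1$ if $h<\infty$;
\item[(b)] $\rho_r\ge\bar\theta$ for every positive integer $r\le h$;
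\item[(c)] $\rho_\star\ge\bar\theta$ if $h=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $D$ be the largest power of two with $2D\le n-d$. Then $D\ge8$ and $4D>n-d$, so $1<\theta_n^2<\sqrt D/2$. Choose a rational $\lambda\in(\theta_n^2,\sqrt D/2)$. For large $m$,
\[
\bar\theta:=(\lambda^m/2)^{1/(2m+2)}>\theta_n,
\]
and in particular $\Lambda>2$. Lemmas~\ref{yes} and \ref{no} give (a) and (b). Part (c) follows from (b) and Lemma~\ref{basic}.
\end{proof}

\begin{corollary}\label{barrier}
There is an absolute constant $d$ such that, for each fixed $n>d+16$, the following hold for rational plants of dimension $n$. They hold even for one fixed period and number of modes, depending on $n$.
\begin{enumerate}
\item[(i)] No algorithm separates $\rho_\star\le1$ from $\rho_\star>\theta_n$. In particular, none always returns an estimate in $[\rho_\star,\theta_n\rho_\star]$.
\item[(ii)] For every computable function $R$ of the plant data, some plant has $\rho_r>\theta_n\rho_\star$ for all $r\le R$.
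\item[(iii)] Take $W_k(i)=I$ and $\bar u(i)=1$. Suppose a test always terminates, and accepts only plants for which some gain sequence satisfies \eqref{con} near the origin. Then it rejects a plant with $\rho_\star<2(n-d)^{-1/4}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{main} to the machine of Theorem~\ref{minsky}. Parts (a) and (c) give (i). If (ii) failed, then (a) and (b) would give $h<R$ for every halting input, so halting would be decidable.

For (iii), divide all plant matrices by a fixed rational number in $(\theta_n,\bar\theta)$. Halting inputs now give $\rho_\star<1/\theta_n$. The other inputs give $\rho_\star>1$ and must be rejected, by Lemma~\ref{basic}. A test accepting all plants of the first kind would decide halting.
\end{proof}

For comparison with (iii), Theorem~\ref{upper} shows that the second SDP of \cite{so}, with suitable $\nu_k$, succeeds whenever $\rho_\star<n^{-1/4}$.

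We next treat two restricted classes. The first has the structure of the fault-tolerant example in \cite{so}.

\begin{corollary}\label{special}
No algorithm separates $\rho_\star\le1$ from $\rho_\star\ge\theta$ in either of the following classes of rational plants:
\begin{enumerate}
\item[(i)] plants with two modes, a scalar input and $B_k(2)=0$, for some fixed $n$, $T$ and $\theta>1$;
\item[(ii)] time-invariant plants of any sufficiently large fixed dimension $n$, with $\theta=c(n/\log n)^{1/4}$ for an absolute constant $c>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Take the plants used in Corollary~\ref{barrier}(i), for one value of $n$. Add state registers $x'$ and $u^1,\dots,u^N$, and replace step $k$ by this block of steps:
\begin{enumerate}
\item Clear the added registers.
\item For each coordinate of each $u^i$, take one step. Mode 1 writes the scalar input into that coordinate, and mode 2 sets the whole state to zero.
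\item For each $i$, take one step. Mode 1 does nothing, and mode 2 sets $x'=A_k(i)x+B_k(i)u^i$.
\item Copy $x'$ into $x$.
\end{enumerate}
Given a periodic gain for the old plant, the choice $u^i=K_k(i)x$ makes each block output either zero or some $\phi_k(i)x$. Conversely, fix any gain for the new plant and use mode 1 throughout stage 2. Each $u^i$ is then a linear function of $x$. This defines gains $K_k(i)$, and stage 3 can realize each $\phi_k(i)$. By Lemma~\ref{basic}, the new optimal rate is $\rho_\star^{1/\ell}$, where $\ell$ is the fixed length of a block.

(ii) Given a $T$-periodic plant, use the state $(x^0,\dots,x^{T-1})$, with indices modulo $T$. Let mode $(p,i)$ write $A_p(i)x^p+B_p(i)u$ into block $p+1$ and clear all other blocks. This plant is time-invariant. Its histories with $p\equiv k$ reproduce the old plant, so its optimal rate is at least $\rho_\star$.

Conversely, take a periodic gain $K$ for the old plant. At time $k$ in mode $(p,i)$, apply $K_{k'}(i)x^p$, where $k'$ is the least integer with $k'\ge k$ and $k'\equiv p$. If $p$ advances cyclically, the state follows a time shift of the old closed loop. Otherwise it becomes zero. Hence the optimal rates agree.

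Apply this to our construction with $D$ large, $\lambda>\sqrt D/3$ and $m=\log_2D$. The dimension is $O(D\log D)$, and the gap is $\sqrt\lambda\,(2\lambda)^{-1/(2m+2)}\ge2^{-1/4}\sqrt\lambda$. Choose the largest $D$ that fits in dimension $n$, and pad with zeros.
\end{proof}

\section{Numerical Example}
Consider the machine that alternately tests and decrements one counter, halting when the test finds zero. It has $d=6$, and on input $\tau$ its halting time is $h=2\tau+1$.

Take $D=16$. The projector $\Pi=(I+H_0/4)/2$ is already rational, so the lemmas apply with $\lambda=2$ and $H=H_0$. With $m=9$ we obtain $n=38$, $T=20$ and $N=|\mathcal W||\mathcal S|=1056$. Multiply all plant matrices by $0.8$. Lemmas~\ref{yes} and \ref{no} give
\[
\rho_\star\le0.8,\qquad\rho_r\ge0.8\cdot2^{2/5}>1.05\quad(r\le2\tau+1).
\]
Only one matrix entry depends on $\tau$.

For $\tau=500$, some periodic gain stabilizes this plant and satisfies \eqref{con} near the origin. No gain of period $rT$ with $r\le1001$ does so, and neither SDP of \cite{so} has a positive definite solution. The optimality statements in \cite{so} should thus be read as optimality among the designs certified by those SDPs.

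\section{Conclusion}
For time-varying, mode-dependent linear feedback, the LMI of \cite{so} approximates the optimal worst-case rate within $n^{1/4}$. For an absolute constant $d$ and every $n>d+16$, no algorithm achieves $\frac12(n-d)^{1/4}$. Other methods may do better on particular plants, but they can improve the guarantee over all plants only by a factor of at most $2+o(1)$. The exact constant remains open, as does the exact threshold for a fixed number of modes.

\begin{thebibliography}{99}
\bibitem{costa} O. L. V. Costa, M. D. Fragoso, and R. P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.
\bibitem{so} S. Shrivastava and K. Oguri, ``Robust controller synthesis under Markovian mode switching with periodic LTV dynamics,'' arXiv:2409.11537, 2024.
\bibitem{ando} T. Ando and M.-H. Shih, ``Simultaneous contractibility,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 19, 1998.
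\bibitem{ajpr} A. A. Ahmadi, R. M. Jungers, P. A. Parrilo, and M. Roozbehani, ``Joint spectral radius and path-complete graph Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol. 52, 2014.
\bibitem{bt} V. D. Blondel and J. N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Systems Control Lett.}, vol. 41, 2000.
\bibitem{lee} J.-W. Lee and G. E. Dullerud, ``Uniform stabilization of discrete-time switched and Markovian jump linear systems,'' \emph{Automatica}, vol. 42, 2006.
\bibitem{lima} T. Alves Lima, M. Della Rossa, and A. Girard, ``Feedback stabilization of switched systems under arbitrary switching: A convex characterization,'' arXiv:2506.03759, 2025.
\bibitem{blanchini} F. Blanchini and A. Megretski, ``Robust state feedback control of LTV systems: Nonlinear is better than linear,'' \emph{IEEE Trans. Autom. Control}, vol. 44, 1999.
\bibitem{tb} J. N. Tsitsiklis and V. D. Blondel, ``The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate,'' \emph{Math. Control Signals Systems}, vol. 10, 1997.
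\bibitem{jm} R. M. Jungers and P. Mason, ``On feedback stabilization of linear switched systems via switching signal control,'' arXiv:1601.08141, 2016.
\bibitem{kozyakin} V. Kozyakin, ``Minimax joint spectral radius and stabilizability of discrete-time linear switching control systems,'' arXiv:1712.06805, 2017.
\bibitem{shamma} J. S. Shamma and M. A. Dahleh, ``Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{sobczyk} A. Sobczyk, ``Projections in Minkowski and Banach spaces,'' \emph{Duke Math. J.}, vol. 8, 1941.
\bibitem{wonham} W. M. Wonham, \emph{Linear Multivariable Control: A Geometric Approach}, 3rd ed. Springer, 1985.
\bibitem{mos} M. M\"uller-Olm and H. Seidl, ``A note on Karr's algorithm,'' in \emph{Proc. ICALP}, 2004.
\bibitem{john} F. John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R. Courant}. Interscience, 1948.
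\bibitem{minsky} M. L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd ed. University of California Press, 1951.
\end{thebibliography}

\end{document}
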